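\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\vs}{\boldsymbol{s}}
\newcommand{\va}{\boldsymbol{a}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{\textbf{Reinforcement Learning Is Exponentially Hard on Every Connected Coordination Graph}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cooperative multi-agent reinforcement learning often represents the action-value function as a sum of local factors on a coordination graph. When the graph is a path or a tree, this representation has few parameters and is easy to maximize. We ask whether it is also easy to \emph{learn}, in the favourable case where the optimal action-value function factorizes exactly. We show that it is not. On every graph with a connected component of $C$ agents, learning over a horizon $H$ requires $\exp(\Omega(\min\{C^{1/27},H^{1/11}\}))$ samples. This holds with two actions and three states per agent, even if the learner knows the transitions and all pairwise factors and has a generative model. Conversely, a number of samples that is exponential only in the size of the largest component suffices. A hereditary class of graphs is therefore learnable with polynomially many samples if and only if its components have bounded size. The construction also gives an exponential lower bound for a single agent with a linear optimal action-value function and only \emph{two} actions. To our knowledge, all earlier sample complexity lower bounds of this kind need a number of actions that grows with the dimension and the horizon.
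\end{abstract}

\section*{Introduction}

Many control problems, such as the timing of traffic signals across a city \cite{kuyer}, involve a team of agents with one shared objective. A table with an entry for every joint action is out of reach for such teams. The usual remedy is to write the action-value function as a sum of factors, one for each vertex and edge of a \emph{coordination graph} \cite{gkp}. This representation underlies coordinated reinforcement learning \cite{glp}, sparse cooperative Q-learning \cite{kok} and deep coordination graphs \cite{bohmer}. The graph without edges gives additive value decomposition \cite{vdn}.

The computational role of the graph is well understood: variable elimination finds a best joint action in time that is exponential only in the treewidth \cite{gkp}. For repeated single-stage decisions, sparse graphs also permit learning from few samples \cite{bargiacchi}. For sequential decisions, a basic statistical question remains. Suppose that the modelling assumption is exactly right, so that the optimal action-value function $Q^*$ factorizes over a known graph. For which graphs can a near-optimal policy be learned from polynomially many samples?

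A factorized $Q^*$ is linear in known features, and exponential lower bounds exist for linear $Q^*$ \cite{was,wwk,wsg}. They do not answer the question, for two reasons. First, they rely on a carefully restricted set of actions. In a multi-agent problem every combination of individual actions is available, and each must have the value that the factors prescribe. A learner can play badly coordinated combinations purely to gather information. Second, they need many meaningful actions. On a star, only the action of the centre couples the agents, so the problem resembles linear $Q^*$ with a constant number of actions. That case is left unresolved by \cite{wsg}, which proves a lower bound for polynomially many actions and an upper bound for constantly many actions under deterministic transitions.

We answer the question by showing that the relevant quantity is the size $C$ of the largest connected component. On every graph, the sample complexity is exponential in a power of $\min\{C,H\}$ (Theorem~\ref{thm:lower}). Paths and stars are thus already hard, although their treewidth is one. The same construction resolves the case of linear $Q^*$ with two actions (Corollary~\ref{cor:two}). In the other direction, known techniques give an upper bound that is exponential only in $C$ (Theorem~\ref{thm:upper}). Together, these bounds identify the learnable classes of graphs (Corollary~\ref{cor:dichotomy}).

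\section*{Problem statement}

We consider fully cooperative agents that are controlled by a central learner. We write $[n]=\{1,\dots,n\}$ and $(z)_+=\max\{z,0\}$.

\begin{definition}
A multi-agent Markov decision process (MDP) with $N$ agents and horizon $H$ consists of the following.
\begin{itemize}
\item Agent $i$ has at most $S$ local states and a set $\mathcal{A}_i$ of at most $A$ actions. The joint actions are all of $\mathcal{A}_1\times\dots\times\mathcal{A}_N$.
\item For each step $h\in[H]$ there is a set $\mathcal{S}_h$ of joint states, each of which is a vector of local states. The initial state $\vs_1$ is fixed.
\item Playing $\va$ in state $\vs$ at step $h$ yields a reward $r_h(\vs,\va)$ plus independent standard Gaussian noise, and a next state $\vs'\sim P_h(\cdot\mid\vs,\va)$.
\end{itemize}
The optimal values are given by $V^*_{H+1}=0$ and
\begin{equation}
Q^*_h(\vs,\va)=r_h(\vs,\va)+\E\left[V^*_{h+1}(\vs')\right],\qquad V^*_h(\vs)=\max_{\va}Q^*_h(\vs,\va).
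\label{eq:bellman}
\end{equation}
\end{definition}

\begin{definition}
The MDP \emph{factorizes} over a coordination graph $G=([N],E)$ if there are functions $q_{h,i}$ and $q_{h,ij}$ with values in $[-1,1]$ such that, for all $h$, $\vs\in\mathcal{S}_h$ and $\va$,
\begin{equation}
Q^*_h(\vs,\va)=\sum_{i=1}^N q_{h,i}(s_i,a_i)+\sum_{\{i,j\}\in E}q_{h,ij}(s_i,s_j,a_i,a_j).
\end{equation}
We write $\rho=N+|E|$ for the number of factors and $C$ for the number of agents in the largest connected component of $G$.
\label{def:factor}
\end{definition}

The learner knows the graph, the horizon, and the sets of states and actions. An \emph{episodic} learner runs episodes from $\vs_1$. A learner with a \emph{generative model} may query any triple $(h,\vs,\va)$ with $\vs\in\mathcal{S}_h$, and observes a reward and a next state. Let $J(\pi)$ be the expected total reward of a policy $\pi$.

\begin{definition}
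A learner is \emph{$\varepsilon$-accurate} on a family of MDPs if, on every member and with probability at least $2/3$, it outputs a policy $\pi$ with $J(\pi)\ge V_1^*(\vs_1)-\varepsilon$. Its cost is the largest number of episodes, or of queries, that it may use.
\end{definition}

\section*{A hard family of coordination problems}

We build a family of MDPs indexed by a hidden parameter $\theta$. All members have the same states and transitions. The best first action depends on one bit of $\theta$, but the rewards hardly depend on $\theta$ at all.

An episode is divided into rounds. In each round, the part of the value that depends on $\theta$ is halved, whatever the agents do. A round begins with binary questions about $\theta$, which turn the value into an average of products $XY$. For almost all $\theta$, the factor $X$ is a small integer and $Y$ is close to zero. On that range, the product can be reproduced by a random choice between two options whose coefficients have a small \emph{sum of absolute values}. Every subset of those coefficients is then small as well, which is why badly coordinated joint actions do not help the learner.

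\subsection*{Hidden parameter and terms}

Let $k$ be a sufficiently large power of two, and set
\begin{equation}
m=2^{10}k^3,\qquad \ell=\log_2 m,\qquad n=2^{24}k^7,\qquad t=64k^2,\qquad \mu=\frac{1}{16km}.
\label{eq:params}
\end{equation}
The hidden parameter is $\theta=(\xi_1,\dots,\xi_m,\chi_1,\dots,\chi_n)$, with strings $\xi_b\in\{0,1\}^\ell$ and signs $\chi_c\in\{-1,1\}$. Probabilities over $\theta$ refer to the uniform distribution. For a bit string $p$ of length at most $\ell$, let $x_{b,p}(\theta)\in\{0,1\}$ indicate that $p$ is a prefix of $\xi_b$. Throughout, $b\in[m]$, $c\in[n]$, and $v$ is a string of length exactly $\ell$.

An \emph{atom} is one of the functions $\pm1$, $\pm\chi_c$ or $\pm(2x_{b,v}-1)$ of $\theta$. A \emph{pair} is a formal sum $f=\alpha+\beta$ of two atoms. Atoms take values in $\{-1,1\}$, so
\begin{equation}
|f|=1+\alpha\beta\le2.
\label{eq:pair}
\end{equation}
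There are $O(k^7)$ atoms and $O(k^{14})$ pairs. The \emph{terms} are the following functions of $\theta$, for all pairs $f$ and all values of the indices:
\begin{enumerate}
\item[(T0)] $-\chi_1$ and $2\chi_1$;
\item[(T1)] $\frac1m|f|x_{b,p}$ for $|p|\le\ell$, and $\frac1m|f|(x_{b,p1}-x_{b,p0})$ for $|p|<\ell$;
\item[(T2)] one copy of $\frac1{mn}|f|x_{b,v}$ for each $c$, and $\frac z{mn}f\chi_cx_{b,v}$ for $z\in\{-1,1,2\}$;
\item[(T3)] $\frac{2k\tau}{mn}f\chi_c$ for integers $|\tau|\le t$, the functions $\pm4k\mu x_{b,v}$ and $-\mu x_{b,v}$, and the constants $-2k\mu(2u-1)$ for $u\in[k]$.
\end{enumerate}
Terms with different indices count as different, even when they are equal as functions. The largest group is (T2), so the number of terms is $N_0=O(k^{14}m^2n)=O(k^{27})$. Every term is bounded by $2$ in absolute value.

\subsection*{States}

Let $K$ be a connected component of $G$ with at least $N_0$ agents. Give each term to its own agent in $K$, in any way, and write $w_i$ for the term of agent $i$. The remaining agents have $w_i=0$. Every agent has the actions $\{0,1\}$.

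A joint state is a pair $\vs=(B,D)$ of disjoint sets of terms. The local state of an agent says whether its term is in $B$, in $D$, or in neither, so there are three local states. A term in $B$ always counts, and a term in $D$ counts when its agent plays $1$. Accordingly, define the following functions of $\theta$:
\begin{equation}
F_{\vs,\va}=\sum_{i\in B}w_i+\sum_{i\in D}a_iw_i,\qquad
U_{\vs}=\sum_{i\in B}w_i+\Big(\sum_{i\in D}w_i\Big)_+.
\label{eq:FU}
\end{equation}

Most states pose a question about a set $L$ of terms that we call the \emph{ledger}. Let $w\in L$, and suppose that $w=\max\{w^0,w^1\}$ for every $\theta$, where $w^0$, $w^1$ and $w^1-w^0$ are terms. The \emph{question} $(w,w^0,w^1)$ is the state with
\[
B=(L\setminus\{w\})\cup\{w^0\},\qquad D=\{w^1-w^0\}.
\]
Its \emph{answer} is the action $a$ of the single agent in $D$. Afterwards, $w$ is replaced by $w^a$ in the ledger. For such a state,
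\begin{equation}
U_{\vs}=\text{sum of the old ledger},\qquad F_{\vs,\va}=\text{sum of the new ledger}.
\label{eq:ledger}
\end{equation}

\subsection*{Transitions}

The initial state has $B=\{-\chi_1\}$ and $D=\{2\chi_1\}$, so $F_{\vs_1,\va}$ is one of the atoms $\pm\chi_1$. It is followed by $k$ rounds. Each round starts from a pair $f$, and the first round uses $f=F_{\vs_1,\va}+1$. At the start of a round, the ledger consists of the $m$ terms $\frac1m|f|x_{b,p}$ with $p$ empty, and its sum is $|f|$. The round has three stages.

\paragraph{Stage 1 ($m\ell$ steps).} For each $b$ in turn, ask $\ell$ successive questions with
\[
w=\tfrac1m|f|x_{b,p},\qquad w^0=\tfrac1m|f|x_{b,p0},\qquad w^1=\tfrac1m|f|x_{b,p1},
\]
where $p$ is the string of answers given so far for this $b$. The answers form strings $v_1,\dots,v_m$, and we abbreviate $x_b=x_{b,v_b}$. At the end, replace each ledger term $\frac1m|f|x_b$ by the $n$ copies of $\frac1{mn}|f|x_b$. This takes no step and does not change the sum.

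\paragraph{Stage 2 ($mn$ steps).} For each $(b,c)$ in turn, ask the question in which $w$ is copy $c$ of $\frac1{mn}|f|x_b$, and
\[
w^0=-\tfrac1{mn}f\chi_cx_b,\qquad w^1=\tfrac1{mn}f\chi_cx_b.
\]
The answers define signs $z_{bc}$, and the final sum of the ledger is
\begin{equation}
\Phi=\frac f{mn}\sum_{b,c}z_{bc}\chi_cx_b.
\label{eq:Phi}
\end{equation}

\paragraph{Stage 3 (one step).} The environment draws $\sigma\in\{-1,1\}^m$ and $u\in[k]$ uniformly and independently. Let $\tau_c=\sum_b\sigma_bz_{bc}$, and let $\bar\tau_c$ be $\tau_c$ clipped to $[-t,t]$. The state of this stage is
\begin{equation}
\begin{split}
B&=\{-\mu x_b\}_{b\in[m]},\\
D&=\Big\{\tfrac{2k\bar\tau_c}{mn}f\chi_c\Big\}_{c\in[n]}\cup\{4k\mu\sigma_bx_b\}_{b\in[m]}\cup\{-2k\mu(2u-1)\}.
\end{split}
\label{eq:stage3}
\end{equation}
By Equation~\ref{eq:params}, for every $\theta$,
\begin{equation}
\sum_{i\in B\cup D}|w_i|\le\mu m+\frac{4kt}m+4k\mu m+4k^2\mu=\frac1{16k}+\frac14+\frac14+\frac k{4m}\le1.
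\label{eq:l1}
\end{equation}

\paragraph{Starting the next round.} Suppose that an arbitrary joint action $\va$ is played in Stage 3. Expand the terms of $F_{\vs,\va}$ using $f\chi_c=\alpha\chi_c+\beta\chi_c$ and $x_b=\frac12+\frac12(2x_b-1)\cdot1$, and absorb signs into the atoms. This gives
\begin{equation}
F_{\vs,\va}=\text{constant}+\sum_j\gamma_j\alpha_j\beta_j,\qquad
\sum_j\gamma_j\le\frac{4kt}m+m\Big(2k\mu+\frac\mu2\Big)\le\frac12,
\end{equation}
with atoms $\alpha_j,\beta_j$ and numbers $\gamma_j\ge0$ that are determined by $(\vs,\va)$. The next round starts from the pair $f'=\alpha_j+\beta_j$ with probability $2\gamma_j$, and from $f'=1+(-1)$ with the remaining probability. By Equation~\ref{eq:pair},
\begin{equation}
F_{\vs,\va}-\tfrac12\E_{f'}|f'|\quad\text{does not depend on }\theta.
\label{eq:restart}
\end{equation}

The $k$ rounds end at step $H_0=1+k(m\ell+mn+1)=O(k^{11})$. We assume $H\ge H_0$, and all later steps use the state $(\emptyset,\emptyset)$. In Stages 1 and 2, the step number and the indices of the terms in $B$ identify $f$ and the earlier answers of the round. The transitions are therefore Markov, and they do not depend on $\theta$. We let $\mathcal{S}_h$ be the set of states that can occur at step $h$.

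\subsection*{Rewards}

Let $\lambda_1=1/4$, let $\lambda_h=2^{-j-1}$ for the steps of round $j$, and let $\lambda_h=0$ for $h>H_0$. Let $\cut(\va)$ be the number of edges of $K$ whose two agents play different actions. The MDP $\mathcal{M}_\theta$ has mean rewards
\begin{equation}
r^\theta_h(\vs,\va)=\lambda_hF_{\vs,\va}(\theta)-\cut(\va)-\lambda_{h+1}\E_{\vs'}\left[U_{\vs'}(\theta)\right].
\label{eq:reward}
\end{equation}

\section*{Sample complexity analysis}

We first check that every member of the family factorizes exactly. We then bound the dependence of the rewards on $\theta$.

\begin{lemma}
\emph{(Factorization)} For every $\theta$, the optimal values of $\mathcal{M}_\theta$ are
\begin{equation}
Q^*_h(\vs,\va)=\lambda_hF_{\vs,\va}(\theta)-\cut(\va),\qquad V^*_h(\vs)=\lambda_hU_{\vs}(\theta).
\label{eq:Qstar}
\end{equation}
In every state, one of the joint actions $(0,\dots,0)$ and $(1,\dots,1)$ is optimal. Moreover, $\mathcal{M}_\theta$ factorizes over $G$.
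\label{lem:factor}
\end{lemma}
\begin{proof}
We use backward induction. The formula for $V^*_{H+1}$ holds because $\lambda_{H+1}=0$. Given the formula for $V^*_{h+1}$, the one for $Q^*_h$ follows from Equations~\ref{eq:bellman} and~\ref{eq:reward}.

A joint action that is constant on $K$ has value $\lambda_h\sum_Bw_i$ or $\lambda_h(\sum_Bw_i+\sum_Dw_i)$. The larger of these is $\lambda_hU_{\vs}$. Any other joint action has $\cut(\va)\ge1$, because $K$ is connected. Every state satisfies $\sum_D|w_i|\le2$, since either $|D|\le1$ or Equation~\ref{eq:l1} applies. The value of such an action is thus at most $\lambda_h\sum_Bw_i+\frac12-1$, and it is not optimal. This proves the formula for $V^*_h$.

Finally, Definition~\ref{def:factor} holds with $q_{h,i}$ equal to $\lambda_hw_i(\theta)$, $a_i\lambda_hw_i(\theta)$ or $0$, according to the local state. The pairwise factors are $-\mathbf{1}\{a_i\ne a_j\}$ on the edges of $K$ and zero elsewhere.
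\end{proof}

Stage 3 is analysed through the function
\begin{equation}
\psi(X,Y)=\sum_{u=1}^k\big(Y+\mu(2X-2u+1)\big)_+.
\end{equation}

\begin{lemma}
\emph{(A product from binary choices)} If $X$ is an integer with $|X|\le k$, and $|Y|\le\mu$, then
\begin{equation}
\psi(X,Y)+\psi(-X,-Y)=XY+\mu X^2.
\end{equation}
\label{lem:hinge}
\end{lemma}
\begin{proof}
Both sides are unchanged when $(X,Y)$ is negated, so assume $X\ge0$. The odd integer $2X-2u+1$ is at least $1$ for $u\le X$ and at most $-1$ for $u>X$. As $|Y|\le\mu$,
\[
\psi(X,Y)=\sum_{u=1}^X\big(Y+\mu(2(X-u)+1)\big)=XY+\mu X^2.
\]
Similarly, $-2X-2u+1\le-1$ for all $u$, so $\psi(-X,-Y)=0$.
\end{proof}

\begin{lemma}
\emph{(Stage 3 preserves the value)} Fix a pair $f$, strings $v_b$ and signs $z_{bc}$. Let $\Phi$ be given by Equation~\ref{eq:Phi}, and let $\vs'$ be the random state of Equation~\ref{eq:stage3}. Then
\begin{equation}
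\E_\theta\Big[\big(\Phi-\E_{\sigma,u}[U_{\vs'}]\big)^2\Big]\le e^{-k}.
\end{equation}
\label{lem:stage3}
\end{lemma}
\begin{proof}
Define
\[
X=\sum_b\sigma_bx_b,\qquad Y=\frac f{mn}\sum_c\tau_c\chi_c,\qquad \bar Y=\frac f{mn}\sum_c\bar\tau_c\chi_c.
\]
Since $\E[\sigma_b\sigma_{b'}]=\mathbf{1}\{b=b'\}$ and $x_b^2=x_b$, we have, for every $\theta$,
\begin{equation}
\E_\sigma[XY]=\Phi,\qquad\E_\sigma[X^2]=\sum_bx_b.
\label{eq:moments}
\end{equation}
The terms in $D$ sum to $2k(\bar Y+\mu(2X-2u+1))$. The average over $u$ of the positive part of this sum is $2\psi(X,\bar Y)$. Negating $\sigma$ preserves its distribution and negates both $X$ and $\bar Y$. Using this symmetry (S),
\begin{equation}
\begin{split}
\Phi-\E_{\sigma,u}[U_{\vs'}]
&\stackrel{(\ref{eq:moments})}{=}\E_\sigma\left[XY+\mu X^2-2\psi(X,\bar Y)\right]\\
&\stackrel{(\text{S})}{=}\E_\sigma[Z],\qquad Z=XY+\mu X^2-\psi(X,\bar Y)-\psi(-X,-\bar Y).
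\end{split}
\label{eq:Z}
\end{equation}
We always have $|X|\le m$ and $|Y|,|\bar Y|\le2$. Each of the two values of $\psi$ is thus at most $k(2+2\mu m)\le3k$, and $|Z|\le2m+m+6k\le4m$.

By Lemma~\ref{lem:hinge}, $Z=0$ unless one of three events occurs. We bound their probabilities over the independent pair $(\theta,\sigma)$.

The first event is $|X|>k$. It requires $k+1$ of the $x_b$ to equal one. These indicators are independent with mean $2^{-\ell}=1/m$, so the union bound (U) gives, for large $k$,
\[
P(|X|>k)\stackrel{(\text{U})}{\le}\binom m{k+1}m^{-(k+1)}\le\frac1{(k+1)!}\le e^{-2k}.
\]
The second event is $Y\ne\bar Y$. Each $\tau_c$ is a sum of $m$ independent uniform signs, so Hoeffding's inequality (H) gives
\[
P(Y\ne\bar Y)\stackrel{(\text{U})}{\le}\sum_cP(|\tau_c|>t)\stackrel{(\text{H})}{\le}2n\exp\Big(-\frac{t^2}{2m}\Big)\stackrel{(\ref{eq:params})}{=}2ne^{-2k}.
\]
The third event is $|\bar Y|>\mu$. As $|f|\le2$, it requires $|\sum_c\bar\tau_c\chi_c|>\mu mn/2=n/(32k)$. Given $\sigma$, the $\bar\tau_c$ are fixed numbers in $[-t,t]$, so
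\[
P(|\bar Y|>\mu)\stackrel{(\text{H})}{\le}2\exp\Big(-\frac{(n/(32k))^2}{2nt^2}\Big)\stackrel{(\ref{eq:params})}{=}2e^{-2k}.
\]
Applying Jensen's inequality to Equation~\ref{eq:Z}, the expectation in the lemma is at most
\[
\E_{\theta,\sigma}[Z^2]\le16m^2(2n+3)e^{-2k}.
\]
This is at most $e^{-k}$ for large $k$, because $m$ and $n$ are polynomial in $k$.
\end{proof}

\begin{lemma}
\emph{(Uninformative rewards)} For all $h$, $\vs\in\mathcal{S}_h$ and $\va$,
\begin{equation}
\Var_\theta\big(r^\theta_h(\vs,\va)\big)\le e^{-k}.
\end{equation}
The variance is zero for $h>H_0$.
\label{lem:variance}
\end{lemma}
\begin{proof}
The cut does not depend on $\theta$, so it suffices to consider $R=\lambda_hF_{\vs,\va}-\lambda_{h+1}\E[U_{\vs'}]$. By Equation~\ref{eq:ledger}, the first state of a round with pair $f$ has $U=|f|$. The cases are as follows.
\begin{itemize}
\item At step 1, Equation~\ref{eq:pair} gives $U_{\vs'}=1+F_{\vs,\va}$, so $R=-1/4$.
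\item At a question other than the last one of its round, Equation~\ref{eq:ledger} gives $U_{\vs'}=F_{\vs,\va}$, so $R=0$.
\item At the last question of a round, $(\vs,\va)$ fixes $f$, the $v_b$ and the $z_{bc}$. Then $R=\lambda_h(\Phi-\E[U_{\vs'}])$, and Lemma~\ref{lem:stage3} applies.
\item At Stage 3 of any round but the last, $\lambda_{h+1}=\lambda_h/2$, and $R$ is constant by Equation~\ref{eq:restart}.
\item At Stage 3 of the last round, $\lambda_{h+1}=0$. Equation~\ref{eq:l1} gives $R^2\le4^{-k-1}\le e^{-k}$.
\item After step $H_0$, we have $R=0$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}
There are absolute constants $c_0,C_0>0$ with the following property. Let $G$ be any graph whose largest component has $C\ge C_0$ agents, and let $H\ge C_0$. There is a family of MDPs that factorize over $G$, with $S=3$ and $A=2$, on which every $\frac15$-accurate learner needs at least
\begin{equation}
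\exp\Big(c_0\min\big\{C^{1/27},H^{1/11}\big\}\Big)
\end{equation}
episodes, or queries to a generative model. All members of the family have the same transitions and the same pairwise factors.
\label{thm:lower}
\end{theorem}
\begin{proof}
Let $k$ be the largest power of two with $N_0\le C$ and $H_0\le H$. Then $k=\Omega(\min\{C^{1/27},H^{1/11}\})$, and $k$ is sufficiently large if $C_0$ is. By Lemma~\ref{lem:factor}, the family $\{\mathcal{M}_\theta\}$ has the stated form.

From the output policy $\pi$, form a guess $\hat\chi$ of $\chi_1$. The guess is $+1$ if the agent holding the term $2\chi_1$ plays $1$ in $\vs_1$ with probability more than $1/2$, and $-1$ otherwise. By Equation~\ref{eq:Qstar}, $V^*_1(\vs_1)=1/4$, while $Q_1^*(\vs_1,\va)\le-1/4$ whenever $F_{\vs_1,\va}(\theta)=-1$. If $\hat\chi\ne\chi_1$, the policy plays such an action with probability at least $1/2$, so $J(\pi)\le0$. A $\frac15$-accurate learner therefore satisfies
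\begin{equation}
P_\theta(\hat\chi=\chi_1)\ge2/3\quad\text{for every }\theta,
\label{eq:guess}
\end{equation}
where $P_\theta$ is the law of its observations and output in $\mathcal{M}_\theta$.

Let $P_0$ be the corresponding law in the MDP with the same transitions and with mean rewards $\bar r=\E_\theta[r^\theta]$. Suppose that the learner observes at most $M$ transitions at steps $h\le H_0$. The two models differ only in the means of unit-variance Gaussians. The chain rule for relative entropy thus gives
\[
\mathrm{KL}(P_0\,\|\,P_\theta)=\frac12\,\E_{P_0}\Big[\sum_{(h,\vs,\va)\text{ observed}}\big(r^\theta_h(\vs,\va)-\bar r_h(\vs,\va)\big)^2\Big].
\]
The law $P_0$ does not depend on $\theta$, so we may average over $\theta$ inside the expectation. Lemma~\ref{lem:variance} yields $\E_\theta\mathrm{KL}(P_0\|P_\theta)\le Me^{-k}/2$. For the same reason, $\E_\theta P_0(\hat\chi=\chi_1)=1/2$. By Pinsker's inequality combined with Jensen's inequality (P),
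\[
\frac23\stackrel{(\ref{eq:guess})}{\le}\E_\theta P_\theta(\hat\chi=\chi_1)
\stackrel{(\text{P})}{\le}\frac12+\sqrt{\tfrac12\E_\theta\mathrm{KL}(P_0\|P_\theta)}\le\frac12+\frac12\sqrt{Me^{-k}}.
\]
Hence $M\ge e^k/9$. This bounds the number of queries, and the number of episodes is at least $e^k/(9H_0)$. Both are at least $e^{k/2}$ for large $k$.
\end{proof}

The sets $\mathcal{S}_h$ can be enlarged to the full product of the local state sets. Let each added state move to $(\emptyset,\emptyset)$ and pay $\lambda_hF_{\vs,\va}-\cut(\va)$. The formula for $Q^*$ then holds on the whole product. The added states are unreachable, so the bound for episodic learners is unchanged.

\begin{corollary}
For all $d,H\ge C_0$, there is a family of single-agent MDPs with two actions, common transitions and common features $\phi_h(s,a)\in[0,1]^d$ with the following properties. In each member, the mean rewards and optimal values lie in $[-1,1]$, and
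\begin{equation}
Q^*_h(s,a)=\langle\phi_h(s,a),\omega\rangle\quad\text{for all }h,s,a
\end{equation}
for some $\omega\in[-1,1]^d$. Every $\frac15$-accurate learner needs $\exp(c_0\min\{d^{1/27},H^{1/11}\})$ episodes, or queries to a generative model.
\label{cor:two}
\end{corollary}
\begin{proof}
Take the family for a connected graph on $d$ agents, and keep only the joint actions $(a,\dots,a)$ with $a\in\{0,1\}$. By Lemma~\ref{lem:factor}, the optimal values do not change. The cut vanishes, so we can take $\phi_h(\vs,a)=2\lambda_h(\mathbf{1}_B+a\mathbf{1}_D)$ and $\omega_i=w_i(\theta)/2$. All states satisfy $|F_{\vs,\va}|,|U_{\vs}|\le2$, which bounds the values and rewards. The proof of Theorem~\ref{thm:lower} applies unchanged.
\end{proof}

\section*{Learning on small components}

When the components are small, both $Q^*$ and $V^*$ are linear in a small number of features. This places the problem in a class that is known to be learnable \cite{bilinear}. For completeness, we give a short direct proof, which follows the optimistic elimination method of \cite{olive,bilinear}.

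For a component $K$, let $q_{h,K}$ be the sum of its factors, and define the local gap
\[
g^*_{h,K}(\vs_K,\va_K)=\max_{\va'_K}q_{h,K}(\vs_K,\va'_K)-q_{h,K}(\vs_K,\va_K)\in[0,2\rho].
\]
Different components can be maximized separately, so $V^*_h-Q^*_h=\sum_Kg^*_{h,K}$. Summing Equation~\ref{eq:bellman} along an episode gives, for every policy $\pi$,
\begin{equation}
J(\pi)=V_1^*(\vs_1)-\E_\pi\Big[\sum_{h,K}g^*_{h,K}\Big]=\langle y_\pi,\omega^*\rangle.
\label{eq:linear}
\end{equation}
Here $\omega^*=(V_1^*(\vs_1),g^*)$. The vector $y_\pi$ has first entry $1$, followed by minus the probability under $\pi$ of each tuple $(h,K,\vs_K,\va_K)$. Its dimension is $d\le1+HN(SA)^C$.

Let $\mathcal{W}$ be the compact set of vectors $\omega=(\nu,g)$ with $|\nu|\le\rho$, $0\le g\le2\rho$ and $\min_{\va_K}g_{h,K}(\vs_K,\va_K)=0$ for all $h,K,\vs_K$. It contains $\omega^*$. For $\omega\in\mathcal{W}$, let $\pi_\omega$ play an action with $g=0$ in every component. Then
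\begin{equation}
\langle y_{\pi_\omega},\omega\rangle=\nu.
\label{eq:greedy}
\end{equation}
Set $\kappa=\varepsilon^2/(128\rho^2d)$, let $T$ be the least positive integer with $2^T>(1+T/\kappa)^d$, and set $\eta=\varepsilon/\sqrt{128T}$. Note that $T=O(d\log(d\rho/\varepsilon))$. The learner is Algorithm~\ref{alg:elim}.

\begin{algorithm}
\For{$j=1,\dots,T$}{
Choose $\omega_j=(\nu_j,g_j)\in\mathcal{W}$ to maximize $\nu_j$ subject to $|\langle\hat y_i,\omega_j\rangle-\hat J_i|\le\eta$ for all $i<j$ (arbitrarily, if this is infeasible)\\
Run $\pi_j=\pi_{\omega_j}$ for $M$ episodes\\
Let $\hat y_j$ and $\hat J_j$ be the empirical versions of $y_{\pi_j}$ and $J(\pi_j)$\\
}
Output the policy $\pi_j$ with the largest $\hat J_j$
\caption{Optimistic elimination of local gaps}
\label{alg:elim}
\end{algorithm}

\begin{theorem}
Let $\varepsilon\in(0,1]$. For a suitable $M$, Algorithm~\ref{alg:elim} is $\varepsilon$-accurate on the MDPs that factorize over $G$. Up to logarithmic factors, it uses $O(\rho^2H^4N^4(SA)^{4C}/\varepsilon^2)$ episodes.
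\label{thm:upper}
\end{theorem}
\begin{proof}
Equation~\ref{eq:bellman} gives $|r_h|\le2\rho$, and we have $H\le d$. By Hoeffding's inequality, the Gaussian tail bound and the union bound, a choice $M=O(\rho^2d^2\log(Td)/\eta^2)$ ensures, with probability at least $2/3$, that
\begin{equation}
|\hat J_j-J(\pi_j)|\le\eta/2\quad\text{and}\quad2\rho\|\hat y_j-y_{\pi_j}\|_1\le\eta/2\quad\text{for all }j.
\label{eq:event}
\end{equation}
Assume this event. By Equation~\ref{eq:linear}, $\omega^*$ is always feasible, so $\nu_j\ge V_1^*(\vs_1)$. The difference $\delta_j=\omega_j-\omega^*$ satisfies $\|\delta_j\|_\infty\le2\rho$, and $|\langle\hat y_i,\delta_j\rangle|\le2\eta$ for $i<j$. With $\Sigma_j=\kappa I+\sum_{i<j}\hat y_i\hat y_i^\top$, this gives
\[
\delta_j^\top\Sigma_j\delta_j\le4\rho^2d\kappa+4T\eta^2=\varepsilon^2/16.
\]
Suppose that $J(\pi_j)<V_1^*(\vs_1)-\varepsilon/2$ for all $j$. Equations~\ref{eq:linear}--\ref{eq:event} then give
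\[
\langle\hat y_j,\delta_j\rangle\ge\nu_j-J(\pi_j)-\eta/2\ge\varepsilon/4.
\]
By the Cauchy--Schwarz inequality, $\hat y_j^\top\Sigma_j^{-1}\hat y_j\ge1$, so $\det\Sigma_{j+1}\ge2\det\Sigma_j$. As $\|\hat y_j\|_2^2\le d$, the trace of $\Sigma_{T+1}$ is at most $d(\kappa+T)$. Therefore $2^T\kappa^d\le\det\Sigma_{T+1}\le(\kappa+T)^d$, which contradicts the choice of $T$.

Some $\pi_j$ is thus within $\varepsilon/2$ of optimal, and the output is within $\varepsilon/2+\eta\le\varepsilon$. The number of episodes is $TM=O(\rho^2d^2T^2\log(Td)/\varepsilon^2)$.
\end{proof}

\begin{corollary}
Fix $S\ge3$ and $A\ge2$. Let $\mathcal{G}$ be a class of graphs that contains the connected components of its members, such as any hereditary class. The MDPs that factorize over graphs in $\mathcal{G}$ can be learned from $\mathrm{poly}(N,H,1/\varepsilon)$ episodes if and only if the components of the graphs in $\mathcal{G}$ have bounded size.
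\label{cor:dichotomy}
\end{corollary}
\begin{proof}
If the sizes are bounded, apply Theorem~\ref{thm:upper}. Otherwise, $\mathcal{G}$ contains arbitrarily large connected graphs. On these, Theorem~\ref{thm:lower} with $H=N$ gives the lower bound $\exp(c_0N^{1/27})$.
\end{proof}

For an arbitrary sequence of graphs, the theorems place the threshold at components of polylogarithmic size. The sample complexity is polynomial when $C=O(\log N)$, and it is not when $C/\log^{27}N\to\infty$.

\section*{Discussion}

Low treewidth makes it cheap to act on known factors, but it does not make the factors learnable. In the hard family, the edges only penalize disagreement. They are known and do not depend on the state, and all unknown quantities sit in the factors of single agents. Problems with such single-agent factors and no edges are learnable by Theorem~\ref{thm:upper}. The edges matter because they make many agents take one decision together. The optimal value then involves the positive part of a long sum, as in Equation~\ref{eq:FU}, and is no longer a sum of local pieces.

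A polynomial guarantee for coordination graph methods on large connected graphs therefore needs an assumption beyond the factorization of $Q^*$. One option is that the transitions and rewards are themselves factored \cite{kk,ovr}, which our construction does not require. Another is the absence of randomness. If transitions and rewards are both deterministic, a linear $Q^*$ can be learned from polynomially many samples \cite{wen}. With a constant number of actions, deterministic transitions already permit planning with polynomially many queries \cite{wsg}.

We have not optimized the exponents $1/27$ and $1/11$. For long enough horizons, our bounds determine the exponential rate only up to a polynomial in $C$. The exact rate may depend on the shape of the component, and we leave it open.

\section*{Related work}

Coordination graphs were introduced for planning in \cite{gkp} and carried over to reinforcement learning in \cite{glp,kok,bohmer}. Regret bounds are available for the single-stage problem with local rewards \cite{bargiacchi}. A recent analysis of constrained problems splits the error of a factored learner into structural, coordination and sampling parts, under assumptions of its own \cite{amaya}. Our lower bound concerns all learners, in the case where the structural error is zero and maximization is exact.

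The closest results are the lower bounds for linear $Q^*$. Weisz, Amortila and Szepesv\'ari \cite{was} proved the first exponential bound, using exponentially many actions. Wang, Wang and Kakade \cite{wwk} obtained such a bound for episodic learning with a constant suboptimality gap. Weisz, Szepesv\'ari and Gy\"orgy \cite{wsg} reduced the number of actions to the order of $\min\{d^{1/4},H^{1/2}\}$. We take two ideas from this line of work. The signal decays geometrically over the horizon unless the learner hits an exponentially rare event \cite{was}, and a guess of the hidden parameter is spelled out over the steps of a round \cite{wsg}. What is new is the mechanism of the decay (Lemmas~\ref{lem:hinge} and~\ref{lem:stage3}). It uses only binary choices, and it still works when the agents split between the two options in an arbitrary way.

Other hardness results with few actions are of a different kind. The bounds in \cite{dkwy} allow $Q^*$ to be only approximately linear, and those in \cite{kllm} concern running time. On the positive side, TensorPlan uses polynomially many queries when $V^*$ is linear and the number of actions is constant \cite{tensorplan}. It extends to linear $Q^*$ under deterministic transitions \cite{wsg}. Corollary~\ref{cor:two} shows that the sample complexity under linear $Q^*$ becomes exponential once the transitions are stochastic, even if they are known.

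\section*{Conclusions}

We determined the classes of coordination graphs on which an exactly factorized optimal action-value function suffices for sample-efficient reinforcement learning. Every large connected component forces a sample complexity that is exponential in a power of its size or of the horizon, whichever is smaller. Components of bounded size allow a polynomial sample complexity. The lower bound holds with binary actions, known transitions and a generative model, and it carries over to a single agent with two actions and a linear optimal action-value function.

\begin{thebibliography}{99}

\bibitem{amaya}
S.~Amaya-Corredor, M.~Calvo-Fullana, and A.~Jonsson.
\newblock Coordination graphs for constrained multi-agent reinforcement learning.
\newblock arXiv:2606.02337, 2026.

\bibitem{bargiacchi}
E.~Bargiacchi, T.~Verstraeten, D.~M. Roijers, A.~Now\'e, and H.~van Hasselt.
\newblock Learning to coordinate with coordination graphs in repeated single-stage multi-agent decision problems.
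\newblock In {\em ICML}, 2018.

\bibitem{bohmer}
W.~B\"ohmer, V.~Kurin, and S.~Whiteson.
\newblock Deep coordination graphs.
\newblock In {\em ICML}, 2020.

\bibitem{bilinear}
S.~S. Du, S.~M. Kakade, J.~D. Lee, S.~Lovett, G.~Mahajan, W.~Sun, and R.~Wang.
\newblock Bilinear classes: A structural framework for provable generalization in RL.
\newblock In {\em ICML}, 2021.

\bibitem{dkwy}
S.~S. Du, S.~M. Kakade, R.~Wang, and L.~F. Yang.
\newblock Is a good representation sufficient for sample efficient reinforcement learning?
\newblock In {\em ICLR}, 2020.

\bibitem{gkp}
C.~Guestrin, D.~Koller, and R.~Parr.
\newblock Multiagent planning with factored MDPs.
\newblock In {\em NIPS}, 2001.

\bibitem{glp}
C.~Guestrin, M.~Lagoudakis, and R.~Parr.
\newblock Coordinated reinforcement learning.
\newblock In {\em ICML}, 2002.

\bibitem{olive}
N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, and R.~E. Schapire.
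\newblock Contextual decision processes with low Bellman rank are PAC-learnable.
\newblock In {\em ICML}, 2017.

\bibitem{kllm}
D.~Kane, S.~Liu, S.~Lovett, and G.~Mahajan.
\newblock Computational-statistical gap in reinforcement learning.
\newblock In {\em COLT}, 2022.

\bibitem{kk}
M.~Kearns and D.~Koller.
\newblock Efficient reinforcement learning in factored MDPs.
\newblock In {\em IJCAI}, 1999.

\bibitem{kok}
J.~R. Kok and N.~Vlassis.
\newblock Collaborative multiagent reinforcement learning by payoff propagation.
\newblock {\em Journal of Machine Learning Research}, 7:1789--1828, 2006.

\bibitem{kuyer}
L.~Kuyer, S.~Whiteson, B.~Bakker, and N.~Vlassis.
\newblock Multiagent reinforcement learning for urban traffic control using coordination graphs.
\newblock In {\em ECML PKDD}, 2008.

\bibitem{ovr}
I.~Osband and B.~Van~Roy.
\newblock Near-optimal reinforcement learning in factored MDPs.
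\newblock In {\em NIPS}, 2014.

\bibitem{vdn}
P.~Sunehag et~al.
\newblock Value-decomposition networks for cooperative multi-agent learning.
\newblock arXiv:1706.05296, 2017.

\bibitem{wwk}
Y.~Wang, R.~Wang, and S.~M. Kakade.
\newblock An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap.
\newblock In {\em NeurIPS}, 2021.

\bibitem{tensorplan}
G.~Weisz, P.~Amortila, B.~Janzer, Y.~Abbasi-Yadkori, N.~Jiang, and C.~Szepesv\'ari.
\newblock On query-efficient planning in MDPs under linear realizability of the optimal state-value function.
\newblock In {\em COLT}, 2021.

\bibitem{was}
G.~Weisz, P.~Amortila, and C.~Szepesv\'ari.
\newblock Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions.
\newblock In {\em ALT}, 2021.

\bibitem{wsg}
G.~Weisz, C.~Szepesv\'ari, and A.~Gy\"orgy.
\newblock TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions.
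\newblock In {\em ALT}, 2022.

\bibitem{wen}
Z.~Wen and B.~Van~Roy.
\newblock Efficient exploration and value function generalization in deterministic systems.
\newblock In {\em NIPS}, 2013.

\end{thebibliography}
\end{document}
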